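\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator*{\med}{median}

\title{A Short Proof of Robust Recovery using Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Compressed sensing with a generative prior seeks a vector in the range of a network $G:\R^k\to\R^n$, given a few noisy linear measurements of it. Jalal, Liu, Dimakis and Caramanis proved that for a $d$-layer ReLU network, a median-of-means (MOM) tournament succeeds with $O(kd\log n)$ measurements, even if the data are heavy-tailed and a constant fraction of them are arbitrary. Their proof bounds the suprema of two empirical processes. We give a self-contained proof, about one page long, that needs neither process. Its only probabilistic tools are the inequalities of Markov and Chebyshev and the union bound. It yields the full theorem, with an absolute constant in the error bound. It also covers direct minimization of the MOM loss, for which the original paper gave only experimental evidence.
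\end{abstract}

\section{Introduction}

In compressed sensing we are given a matrix $A\in\R^{m\times n}$ with $m<n$ and measurements $y=Ax^*+\eta$, and we wish to find $x^*$. This requires a prior on $x^*$. Bora et al.~\cite{bora} took the prior to be the range of a generative model $G:\R^k\to\R^n$. They showed that if $G$ is a $d$-layer ReLU network and $A$ is Gaussian, then least squares succeeds with $m=O(kd\log n)$.

One outlier can ruin least squares. Jalal, Liu, Dimakis and Caramanis~\cite{jalal} therefore replaced it by a median-of-means (MOM) tournament, which compares two candidates on many small batches of samples and takes the median outcome. Their main result~\cite[Theorem~5.5]{jalal} retains the sample complexity $O(kd\log n)$ when the rows of $A$ have only four moments, the noise has only two, and a constant fraction of the samples are corrupted. The squared error is $O(\sigma^2+\tau)$, where $\sigma^2$ is the noise variance and $\tau$ the optimization error.

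The proof in~\cite{jalal} splits the excess loss into a quadratic term and a multiplier term. Each term is first controlled on a net of constant scale. Each is then extended off the net by bounding the supremum of an empirical process, using the bounded differences inequality, symmetrization, and an estimate of a Rademacher average. A further lemma bounds the optimal value of the objective. How much of this does the theorem need?

In this paper we show that both empirical processes can be removed, for two separate reasons. First, the target error is of order $\sigma^2$, which is the size of the noise in a single batch. No cancellation between the noise and the measurements is required, so the triangle inequality can replace the multiplier term. Second, $kd\log n$ batches already pay for a union bound over $n^{O(kd)}$ points, so a net of scale $1/\sqrt n$ is as affordable as a net of constant scale. At that scale the error of rounding to the net is controlled by the Frobenius norm of the batch. This is a single random variable, the same for every direction, and Markov's inequality bounds it.

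\subsection{Contributions}

The theorem and the estimator are due to~\cite{jalal}. Our contribution is the proof.
\begin{itemize}[leftmargin=*]
\item (Proof) We define one event per batch and net point, bound one binomial tail, and take a union bound over the net. The whole argument is in Appendices~\ref{app:net}--\ref{app:main}. It includes the count of the linear pieces of $G$ and relies on no cited result.
\item (Guarantees) We obtain the theorem under the original hypotheses, with the same orders of sample complexity, batch size, corruption level and failure probability. All constants are explicit. The constant in the error bound does not depend on the fourth moment of the measurements.
\item (Consequences) The same argument handles direct MOM minimization, and corruptions chosen after seeing the data.
\end{itemize}

\subsection{Related work}

MOM tournaments were introduced by Lugosi and Mendelson~\cite{lm-tournament}, and the min-max form by Lecu\'e and Lerasle~\cite{ll}. These works aim at errors that vanish as the sample grows, and use the quadratic and multiplier decomposition to get them. The union bound showing that most batches behave well at every point of a net comes from this literature; see~\cite[Section~2]{lm-norms}. We keep that step, as does~\cite{jalal}, and remove the empirical process that normally follows it.

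We know of no later proof of the theorem of~\cite{jalal}. The closest alternative method is VC theory, which Koltchinskii and Mendelson~\cite{km} used for smallest singular values and Depersin~\cite{depersin} used for MOM estimators, including sparse regression. Depersin's main lemma gives uniform statements about a majority of batches and could be applied here. That route rests on a uniform deviation inequality for VC classes, together with a bound on the VC dimension of the batch events, which Warren's theorem on sign patterns of polynomials supplies. Our proof needs neither.

Each of our ingredients has a precedent. Counting the linear pieces of a ReLU generator, and treating the noise by the triangle inequality, both come from the Gaussian analysis in~\cite[Lemmas~4.2 and~4.3]{bora}; we apply the second idea one batch at a time. Discarding samples of large norm and then using a polynomially fine net is a familiar device in robust statistics, used for instance in~\cite{adil}. H{\o}gsgaard and Paudice~\cite{hp} study uniform MOM estimation through discretizations that need only be accurate on most batches. This is close in spirit to our use of the net, although their theorem is proved by symmetrization. Livshyts~\cite{livshyts} makes a much more refined use of the Frobenius norm in net arguments for heavy-tailed matrices. Direct MOM minimization is a batched form of Rousseeuw's least median of squares~\cite{rousseeuw}.

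\section{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm, so that $\norm{Xv}\le\norm{X}_F\norm{v}$. The median of an even number of values may be defined as any point between the two middle ones. We use only the following property: if more than half of the values are at least $s$, then so is the median, and likewise with ``at most''.

\section{Problem formulation}

The generator $G:\R^k\to\R^n$ has $d$ layers. Each layer is an affine map followed by a coordinatewise ReLU, which may be omitted in the last layer. The weights and biases are arbitrary. Let $w\ge\max\{n,2\}$ be an upper bound on the number of units in a layer. The bound $O(kd\log n)$ in~\cite{bora,jalal} presupposes $w=n^{O(1)}$, through the count of linear pieces; we keep $w$ explicit. The signal is $G(z^*)$ for a fixed $z^*\in\R^k$, and we write
\[
\Delta(z):=G(z)-G(z^*).
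\]
The data follow the model of~\cite{jalal}.

\begin{definition}[Heavy-tailed samples]\label{def:heavy}
A random vector $a\in\R^n$ is isotropic and heavy-tailed with constant $C$ if $\E\inn{a}{u}^2=1$ and $\E\inn{a}{u}^4\le C^4$ for every unit vector $u$.
\end{definition}

\begin{definition}[$\eps$-corrupted samples]\label{def:corrupt}
Samples $(y_i,a_i)_{i=1}^m$ are $\eps$-corrupted if they are independent with common law $(1-\eps)P+\eps Q$. Here $P$ is the law of a clean sample and $Q$ is unrestricted.
\end{definition}

\begin{assumption}\label{assm}
Under $P$ we have $y=\inn{a}{G(z^*)}+\eta$, where $a$ satisfies Definition~\ref{def:heavy} and $\E\eta^2\le\sigma^2$.
\end{assumption}

In~\cite{jalal} the noise is also centered and independent of $a$. We will not need either property.

\section{The algorithm}

\subsection{MOM objective}

Split the $m=Mb$ samples into fixed batches $B_1,\dots,B_M$ of size $b$. The batch losses and the tournament objective of~\cite{jalal} are
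\[
\ell_j(z):=\frac1b\sum_{i\in B_j}\bigl(\inn{a_i}{G(z)}-y_i\bigr)^2,
\qquad
F(z):=\sup_{z'\in\R^k}\ \med_{1\le j\le M}\bigl(\ell_j(z)-\ell_j(z')\bigr).
\]
The reconstruction is $G(\wh z)$, where $\wh z$ is any point with
\begin{equation}\label{eq:estimator}
F(\wh z)\le\inf_{z\in\R^k}F(z)+\tau .
\end{equation}

\paragraph{Computational considerations.}
As in~\cite{jalal}, the guarantee is statistical. It holds for every $\wh z$ satisfying~\eqref{eq:estimator} and says nothing about the cost of finding one.

\section{Theoretical results}

The proof consists of a deterministic lemma, a probabilistic lemma, and a comparison of $\wh z$ with $z^*$.

\subsection{A fine net for the error directions}

The range of $G$ lies in $w^{O(kd)}$ affine subspaces of dimension at most $k$. Discretizing the directions in each at scale $1/\sqrt n$ multiplies this count by $n^{O(k)}$, which affects only the constant in the exponent.

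\begin{lemma}\label{lem:net}
There is a set $\cN$ of at most $w^{17kd}$ unit vectors in $\R^n$, depending only on $G$ and $z^*$, with the following property. For every $z\in\R^k$ there is $u\in\cN$ such that
\[
\norm{\Delta(z)-tu}\le\frac{t}{40\sqrt n},\qquad\text{where } t=\norm{\Delta(z)}.
\]
\end{lemma}

\subsection{Main results}

From now on the batch size, the corruption level and the number of batches satisfy
\begin{equation}\label{eq:params}
b\ge256\,C^4,\qquad \eps\le\frac{1}{64\,b},\qquad M\ge34\,kd\log_2 w .
\end{equation}
For a fixed direction $u$, a typical batch has no outliers, has noise and Frobenius norm of the expected order, and does not shrink $u$ by much. Such a batch cannot shrink any nearby direction by much either. Its loss is therefore large whenever $\Delta(z)$ is long and points close to $u$. Applying this at every point of $\cN$ gives the next lemma.

\begin{lemma}\label{lem:batches}
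Let the samples be $\eps$-corrupted, and suppose that Assumption~\ref{assm} and~\eqref{eq:params} hold. With probability at least $1-2^{-M/2}$, for every $z\in\R^k$ there are more than $M/2$ batches $j$ satisfying both
\[
\ell_j(z^*)\le64\sigma^2
\qquad\text{and}\qquad
\ell_j(z)\ge\tfrac18\norm{\Delta(z)}^2-64\sigma^2 .
\]
\end{lemma}

Thus no candidate beats $z^*$ by more than $64\sigma^2$, while $z^*$ beats every distant candidate by a wide margin. The theorem follows.

\begin{theorem}[{\cite[Theorem~5.5]{jalal}, with explicit constants}]\label{thm:main}
Let $G:\R^k\to\R^n$ be a $d$-layer ReLU network of width at most $w$, and fix any $z^*\in\R^k$. Suppose that we observe $m=Mb$ $\eps$-corrupted samples, and that Assumption~\ref{assm} and~\eqref{eq:params} hold. With probability at least $1-2^{-m/(2b)}$, for every $\tau\ge0$ and every $\wh z$ satisfying~\eqref{eq:estimator},
\[
\norm{G(\wh z)-G(z^*)}^2\le1536\,\sigma^2+8\,\tau .
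\]
\end{theorem}

The three statements are proved in Appendices~\ref{app:net}, \ref{app:batches} and~\ref{app:main}. We have not optimized the constants.

\paragraph{Sample complexity.}
Take $b=\lceil256C^4\rceil$ and $M=\lceil34kd\log_2w\rceil$, with $w=n^{O(1)}$. Then $m=O(kd\log n)$, the permitted fraction $1/(64b)$ of outliers is a constant depending only on $C$, and the failure probability is $e^{-\Omega(m)}$. This is the statement in~\cite{jalal}, whose proof also takes $b=\Theta(C^4)$ and $\eps=\Theta(1/b)$. Every larger $M$ is allowed as well.

\paragraph{Statistical accuracy and robustness.}
The constants $1536$ and $8$ are absolute, whereas the constant produced by the proof in~\cite{jalal} grows with $C$. Appendix~\ref{app:variants} shows that the same bound holds for direct minimization of $\med_j\ell_j(z)$, and against an adversary who inspects the data before corrupting it.

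\paragraph{Scope of the method.}
Both shortcuts are fitted to this theorem. Since we use no cancellation in the noise, our bound does not improve when $b$ grows, unlike the regression bounds of~\cite{lm-tournament,ll,depersin}. The fine net costs $O(k\log n)$ batches. For a ReLU generator this is absorbed by the count of linear pieces, but for a single subspace it would lose a logarithm.

\section{Conclusion}

The recovery guarantee of~\cite{jalal} follows from moment bounds on one batch and a union bound over one net. The question raised there, of why gradient methods manage to minimize the MOM objective in practice, is not addressed by our argument.

\begin{thebibliography}{99}

\bibitem{adil}
D.~Adil, J.~B{\l}asiok, H.~Chen, and D.~N. Sridharan.
On efficient robust regression with subquadratic samples.
arXiv:2605.18042, 2026.

\bibitem{bora}
A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis.
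Compressed sensing using generative models.
In \emph{International Conference on Machine Learning}, pages 537--546, 2017.

\bibitem{depersin}
J.~Depersin.
Robust subgaussian estimation with VC-dimension.
arXiv:2004.11734, 2020.

\bibitem{hp}
M.~M. H{\o}gsgaard and A.~Paudice.
Uniform mean estimation for heavy-tailed distributions via median-of-means.
arXiv:2506.14673, 2025.

\bibitem{jalal}
A.~Jalal, L.~Liu, A.~G. Dimakis, and C.~Caramanis.
Robust compressed sensing using generative models.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.09461.

\bibitem{km}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration.
\emph{International Mathematics Research Notices}, 2015(23):12991--13008, 2015.

\bibitem{ll}
G.~Lecu\'e and M.~Lerasle.
Robust machine learning by median-of-means: theory and practice.
\emph{Annals of Statistics}, 48(2):906--931, 2020.

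\bibitem{livshyts}
G.~V. Livshyts.
The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding.
arXiv:1811.07038, 2018.

\bibitem{lm-norms}
G.~Lugosi and S.~Mendelson.
Near-optimal mean estimators with respect to general norms.
arXiv:1806.06233, 2018.

\bibitem{lm-tournament}
G.~Lugosi and S.~Mendelson.
Risk minimization by median-of-means tournaments.
\emph{Journal of the European Mathematical Society}, 22(3):925--965, 2020.

\bibitem{rousseeuw}
P.~J. Rousseeuw.
Least median of squares regression.
\emph{Journal of the American Statistical Association}, 79(388):871--880, 1984.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

\begin{proof}
We first count linear pieces, as in~\cite{bora}. Any $h$ hyperplanes cut $\R^k$ into at most $(h+1)^k$ cells. This is clear if $h=0$ or $k=0$. Otherwise, by induction, the first $h-1$ hyperplanes form at most $h^k$ cells and cut the last hyperplane into at most $h^{k-1}$ parts. Each part adds one cell, and $h^k+h^{k-1}\le(h+1)^k$.

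Suppose that the first $i$ layers of $G$ agree with an affine map on a set $S\subseteq\R^k$. On $S$, the inputs to the ReLUs of layer $i+1$ are at most $w$ affine functions of $z$. The zero sets of the nonconstant ones are hyperplanes, and none of the functions changes sign on a closed cell of their arrangement. So $S$ is covered by at most $(w+1)^k$ sets on which the first $i+1$ layers are affine. Hence $\R^k$ is covered by at most $(w+1)^{kd}$ sets on which $G$ is affine. On each of these, $\Delta$ takes values in a linear subspace of some dimension $r$ with $1\le r\le k+1$.

Let $\delta=1/(40\sqrt n)$, and choose a maximal $\delta$-separated subset of the unit sphere of each subspace. By maximality, every unit vector of the subspace is within $\delta$ of a chosen point. The open balls of radius $\delta/2$ around the chosen points are disjoint and lie in a ball of radius $1+\delta/2$, so by volume there are at most $(1+2/\delta)^r\le(120\sqrt n)^{k+1}$ of them. Let $\cN$ consist of all chosen points. It has the required property by scaling. Since $w\ge\max\{n,2\}$,
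\[
|\cN|\le(w+1)^{kd}(120\sqrt n)^{k+1}\le w^{2kd}\,\bigl(w^{7.5}\bigr)^{2k}\le w^{17kd}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:batches}}\label{app:batches}

\begin{proof}
Generate the data by drawing $m$ clean samples from $P$ and then replacing each one, independently with probability $\eps$, by a draw from $Q$. Let $X_j\in\R^{b\times n}$ and $\xi_j\in\R^b$ be the clean measurement matrix and noise vector of batch $j$, both divided by $\sqrt b$. For a unit vector $u$, call batch $j$ \emph{good for $u$} if none of its samples was replaced and
\begin{equation}\label{eq:good}
\norm{\xi_j}^2\le64\sigma^2,\qquad \norm{X_j}_F^2\le64n,\qquad \norm{X_ju}^2\ge\tfrac12 .
\end{equation}

Each of these four conditions fails with probability at most $1/64$. A replacement occurs with probability at most $b\eps\le1/64$. The first two inequalities in~\eqref{eq:good} are handled by Markov's inequality, because $\E\norm{\xi_j}^2\le\sigma^2$ and, by isotropy, $\E\norm{X_j}_F^2=n$. Finally, $\norm{X_ju}^2$ is an average of $b$ independent copies of $\inn{a}{u}^2$, so it has mean $1$ and variance at most $C^4/b$. By Chebyshev's inequality it is below $1/2$ with probability at most $4C^4/b\le1/64$.

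So for fixed $u$ the batches fail to be good independently, each with probability at most $1/16$. Summing over the sets of $\lceil M/2\rceil$ batches,
\begin{equation}\label{eq:tail}
\Pr\bigl[\text{at least $M/2$ batches are not good for $u$}\bigr]\le2^M\,16^{-M/2}=2^{-M}.
\end{equation}
By Lemma~\ref{lem:net} and~\eqref{eq:params}, $|\cN|\le2^{M/2}$. Hence, with probability at least $1-2^{-M/2}$, every $u\in\cN$ has more than $M/2$ good batches. Assume that this happens.

Given $z$, put $\Delta=\Delta(z)$ and $t=\norm{\Delta}$, and take $u\in\cN$ from Lemma~\ref{lem:net}. Let $j$ be any batch that is good for $u$. Then
\[
\norm{X_j\Delta}\ge t\norm{X_ju}-\norm{X_j}_F\,\norm{\Delta-tu}\ge\frac{t}{\sqrt2}-\frac t5\ge\frac t2 .
\]
The batch has no replaced samples, so $\ell_j(z^*)=\norm{\xi_j}^2\le64\sigma^2$ and
\[
\ell_j(z)=\norm{X_j\Delta-\xi_j}^2\ge\tfrac12\norm{X_j\Delta}^2-\norm{\xi_j}^2\ge\tfrac18t^2-64\sigma^2,
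\]
where we used $\norm{p}^2\le2\norm{p-q}^2+2\norm{q}^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Work on the event of Lemma~\ref{lem:batches}, which has probability at least $1-2^{-m/(2b)}$. For every $z'$, more than half of the batches satisfy $\ell_j(z^*)-\ell_j(z')\le\ell_j(z^*)\le64\sigma^2$. Hence $F(z^*)\le64\sigma^2$. Applying the lemma to $\wh z$, and then using~\eqref{eq:estimator}, gives
\[
\tfrac18\norm{\Delta(\wh z)}^2-128\sigma^2
\le\med_j\bigl(\ell_j(\wh z)-\ell_j(z^*)\bigr)
\le F(\wh z)\le F(z^*)+\tau\le64\sigma^2+\tau .
\]
Therefore $\norm{\Delta(\wh z)}^2\le1536\sigma^2+8\tau$.
\end{proof}

\section{Two variants}\label{app:variants}

Neither of the following is needed for Theorem~\ref{thm:main}.

\paragraph{Direct MOM minimization.}
Suppose that $\wh z$ minimizes $\med_j\ell_j(z)$ to within $\tau$. On the event of Lemma~\ref{lem:batches},
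\[
\tfrac18\norm{\Delta(\wh z)}^2-64\sigma^2\le\med_j\ell_j(\wh z)\le\med_j\ell_j(z^*)+\tau\le64\sigma^2+\tau,
\]
so $\norm{\Delta(\wh z)}^2\le1024\sigma^2+8\tau$.

\paragraph{Adaptive corruptions.}
Suppose that an adversary sees the clean samples and replaces at most $\eps m\le M/64$ of them. If at least $M/2$ batches are not good for $u$, then at least $31M/64$ batches violate~\eqref{eq:good}. That condition involves only the clean samples, so the violations are independent, each with probability at most $3/64$. The probability in~\eqref{eq:tail} is thus at most $2^M(3/64)^{31M/64}$, which is still at most $2^{-M}$ because $\frac{31}{64}\log_2\frac{64}{3}>2$. The rest of the proof is unchanged.

\end{document}
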